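\documentclass[a4paper,12pt]{amsart}
\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\title[]{Consistent estimation of causal effects on recurrent events without hazard models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Total, controlled direct and separable effects on a recurrent event can be estimated by weighting in continuous time. Janvin, Young, Ryalen and Stensrud proved consistency of such estimators under additive hazard models and bounded weights. Here we remove both assumptions, and determine how far they can be removed. We show that a binned g-formula is strongly consistent for the counterfactual distribution of the event count under positivity alone. For the expected count, we give necessary and sufficient tail conditions for a consistent estimator to exist. These conditions are specific to longitudinal data. For example, when the weights are bounded by an unknown constant, total and controlled direct effects require one finite moment of the count in discrete time, but all moments in continuous time, and separable effects require a bounded count. For a general envelope $\varphi$ of the weights, the criterion involves the $K$-fold iterate of $\varphi$ when there are $K$ intervals of follow-up, and the integral of $1/\varphi$ in continuous time. A single estimator, which uses no knowledge of the tails, is strongly and uniformly consistent whenever these criteria hold.
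\end{abstract}

\maketitle

\section{Introduction}

In many trials, the outcome is the number of times that an event occurs before death or the end of follow-up. Episodes of acute kidney injury under blood pressure treatment are an example. \citet{janvin} defined total, controlled direct and separable effects on such outcomes, and expressed them as weighted means of the observed count. Their Theorem~1 states that the corresponding estimators are consistent and have predictably uniformly tight (P-UT) integrators. It assumes additive hazard models for the weights, a uniform bound on both the true and the estimated weights, and a finite expected count.

The first two assumptions can be difficult to defend. The hazards may depend on the past in an unknown way. Moreover, a weight for a separable effect gains a factor at each recurrence, and can be unbounded even when all hazards are constant. It is therefore natural to ask which assumptions are needed for consistency.

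Later work has mainly concerned efficiency and inference. \citet{baer} and \citet{rytgaard} gave efficient estimators of total effects, the latter under strong positivity and finite sectional variation of the nuisance functions. \citet{huang} derived a test for separable effects, given uniformly consistent weights. \citet{gui} gave doubly robust estimators of related mediation effects, assuming bounded hazards, moment bounds on the weights, and censoring that depends only on baseline variables. These results provide more than consistency, but under conditions that we do not impose. For a single stage of weighting, heavy-tailed weights were studied by \citet{khan} and \citet{ma}, and \citet{sharpnack} proved consistency of matching under moment conditions, without smoothness. \citet{robinsritov} showed that consistency cannot hold uniformly over unrestricted models. That result leaves open whether an estimator can converge under each fixed law.

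In this work, we answer this question for recurrent events. Theorem~\ref{thm:main} gives almost sure consistency, uniformly in time, and the P-UT property, without hazard models, smoothness or bounded weights. Theorems~\ref{thm:total}--\ref{thm:discrete} then characterize the tail conditions on the weights and the count under which any consistent estimator exists. They show that the passage of time matters: conditions that suffice for every fixed number of intervals do not suffice in continuous time. To our knowledge, these longitudinal criteria are new.

We build on several known ideas. The estimator combines the g-formula \citep{robins1986} with partitioning estimates from the theory of universal consistency \citep{stone,gyorfi}. Our bound on its weights uses a self-improving inequality of the kind introduced by \citet{gehring}. The counterexamples hide a confounder in the fine structure of a covariate, as in \citet{robinsritov}, and do so repeatedly, as in constructions of arbitrarily slow convergence \citep{antos}.

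Sec.~\ref{sec:data} describes the data, and Sec.~\ref{sec:estimands} the estimands. In Sec.~\ref{sec:estimation}, we define the estimator and state its consistency. The necessary and sufficient conditions are given in Sec.~\ref{sec:sharp}, evaluated in Sec.~\ref{sec:example} and discussed in Sec.~\ref{sec:discussion}. All proofs are in the appendices.

\section{Factual data structure}\label{sec:data}

We observe $n$ i.i.d.\ individuals on $[0,1]$, with law $P$ and empirical law $P_n$. Each has baseline covariates $L_0\in[0,1)^d$, a treatment $A\in\{0,1\}$, and finitely many events at times $0<T_1<T_2<\cdots$. Event $k$ has a mark $X_k$, which consists of a \emph{type} in $\{Y,L_Y,L_D,D,C\}$ and a value in $[0,1)^d$.\footnote{Real-valued covariates can be mapped to the unit cube, so no moments of the covariates are required.} The types denote a recurrence, a change in one of two groups of covariates, death, and loss to follow-up. No event follows $D$ or $C$, and $T_k=\infty$ if there are fewer than $k$ events. Let $N_t$ be the number of recurrences by time $t$.

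We call $H_k=(L_0,T_1,X_1,\dots,T_k,X_k)$ a \emph{history}. It is \emph{open} if it contains no event of type $D$ or $C$. The history that contains all events of an individual is the \emph{trajectory}, and we write
\[
P^a(B)=P(A=a,\ \text{the trajectory lies in }B)~.
\]

We assume throughout that, given $A=a$ and $H_k=h$, the law of $T_{k+1}$ has a density on $[0,1]$. Then $S^a(t\mid h)=P(T_{k+1}>t\mid A=a,H_k=h)$ is continuous in $t$, and there is a hazard kernel $\lambda^a$ such that
\[
P(T_{k+1}\in dt,X_{k+1}\in dx\mid A=a,H_k=h)=S^a(t\mid h)\,\lambda^a(t,dx\mid h)\,dt~.
\]
We set $\lambda^a=0$ where $S^a=0$. For a set $J$ of types, $\lambda^a(t,J\mid h)$ is the total hazard of these types. The hazards are only assumed to be measurable, and the number of events need not be bounded.

\section{Counterfactual estimands}\label{sec:estimands}

\subsection{Identification formulas}
A \emph{regime} is specified by two disjoint sets of types, $J_0$ and $J_1$. Types in $J_a$ take their hazard from arm $a$, and the remaining types are \emph{eliminated}. Arm $a$ is \emph{used} if $J_a\neq\emptyset$. We consider the following regimes.
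\begin{itemize}
\item Total effect: $J_a=\{Y,L_Y,L_D,D\}$ and $J_{1-a}=\emptyset$.
\item Controlled direct effect: $J_a=\{Y,L_Y,L_D\}$ and $J_{1-a}=\emptyset$.
\item Separable effect: $J_{a_Y}=\{Y,L_Y\}$ and $J_{a_D}=\{D,L_D\}$, where $a_Y\ne a_D$.
\end{itemize}
Let $Q$ be the law under which $L_0$ has its factual distribution, types in $J_a$ have hazard $\lambda^a$, and eliminated types have hazard zero. Its survival function between events is
\[
S^Q(t\mid h)=\exp\Big\{-\sum_a\int_0^t\lambda^a(s,J_a\mid h)\,ds\Big\}~.
\]
This is a g-formula in continuous time \citep[see][]{gillrobins,ryalen2026}. The estimands are
\[
\mu^Y_t=E_Q[N_t]~,\qquad \mu_t^D=Q(\text{death by time }t)~.
\]
We refer to \citet{janvin} for the exchangeability and dismissible component conditions that give them a causal interpretation. All results below concern these functionals of $P$, under the following condition.

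\medskip
\textbf{Positivity}
\begin{align}
\text{$Q$ yields finitely many events a.s., and $Q\ll P^a$ for each used arm $a$.}\label{eq:pos}
\end{align}
No probability is required to be bounded away from zero.

\subsection{Tails of the weights}
Under (\ref{eq:pos}), $W=I(A=a)\,dQ/dP^a$ is the unstabilized weight for arm $a$ at the end of follow-up. It combines the weights for treatment, for censoring, and for any hazards that are taken from the other arm.

\begin{definition}[Envelope]
A continuous, concave, nondecreasing function $\varphi$ on $[0,1]$ with $\varphi(0)=0$ is an \emph{envelope} in arm $a$ if $Q(B)\le\varphi(P^a(B))$ for all measurable sets $B$ of trajectories.
\end{definition}

If $W\le M$, then $My$ is an envelope. If $E[W^p]\le M^p$ with $p>1$, then $My^{1-1/p}$ is an envelope, by H\"older's inequality. If $W$ has an exponential moment, then a multiple of $y\{1+\log(1/y)\}$ is an envelope, by Jensen's inequality. Some envelope always exists, namely the integral of the decreasing rearrangement of $W$.

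\section{Estimation}\label{sec:estimation}

\subsection{A binned g-formula}
Choose integers $r=r_n\to\infty$ with $r^2/\log n\to0$, and let $\delta=2^{-r}$. Divide time into the bins $I_i=((i-1)\delta,i\delta]$, and divide $[0,1)^d$ into dyadic cubes of side $\delta$. A \emph{binned trajectory} consists of the cube of $L_0$ and lists $V_1,\dots,V_{2^r}$, where $V_i$ gives, in order, the types and cubes of the events in $I_i$. The cube of $L_0$ together with $V_1,\dots,V_i$ is a \emph{node} of depth $i$. The \emph{record} of an individual consists of $A$ and the binned trajectory that remains when all events after the $r$th are discarded.

From the records, we generate a binned trajectory as follows. Draw the cube of $L_0$ from the whole sample. Then, for $i=1,\dots,2^r$, with $v$ the current node:
\begin{enumerate}[(1)]
\item Independently for each used arm $a$, draw one individual uniformly among those who have $A=a$, past $v$ and no eliminated event in $I_i$. We call these individuals \emph{eligible}. Let $V^a$ be the $i$th list of the individual drawn.
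\item If, in some used arm, fewer than $n^{3/4}$ eligible individuals have the list $V^a$, or nobody is eligible, then stop. All remaining lists are empty.
\item Otherwise, keep the events of each $V^a$ whose type is in $J_a$. Concatenate them to form $V_i$, starting with the arm that supplies type $Y$.
\end{enumerate}
Let $\hat Q$ be the law of the result given the data. Events are dated at the right endpoint of their bin. With $\hat q_m(t)=\hat Q(N_t\ge m)$, define
\[
\hat Y_t=\sum_{m\ge1}\hat q_m(t)~,\qquad \hat D_t=\hat Q(\text{death by time }t)~.
\]
An investigator who knows an envelope $\varphi$ can also use
\[
\hat Y^\varphi_t=\sum_{m\ge1}\min\big\{\hat q_m(t),\ \varphi(P_n(N_t\ge m))\big\}~.
\]

\subsection{Consistency}

\begin{theorem}\label{thm:main}
Consider any of the three regimes, and assume (\ref{eq:pos}). The following limits hold almost surely.
\begin{enumerate}[(i)]
\item $\sum_\gamma|\hat Q(\gamma)-Q(\gamma)|\to0$, where $\gamma$ ranges over binned trajectories. Moreover, $\sup_t|\hat D_t-\mu_t^D|\to0$, and $\sup_t|\hat q_m(t)-Q(N_t\ge m)|\to0$ for each $m$.
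\item If $\varphi$ is an envelope in at least one used arm and $\sum_m\varphi(P(N_1\ge m))<\infty$, then $\mu_1^Y<\infty$ and $\sup_t|\hat Y_t^\varphi-\mu_t^Y|\to0$.
\item Suppose that, in the arm that supplies type $Y$, the total hazard of recurrences and eliminated events is at most $\kappa(1+N_{t-})$ for some unknown $\kappa<\infty$. Then $\mu_1^Y<\infty$ and $\sup_t|\hat Y_t-\mu_t^Y|\to0$.
\end{enumerate}
In the respective cases, $\hat D$, $\hat Y^\varphi$ and $\hat Y$ are P-UT.
\end{theorem}

The proof is given in Appendix~\ref{app:main}. With $\varphi(y)=My$, part (ii) requires only $W\le M$ and $E[N_1]<\infty$. These are the tail conditions in Theorem~1 of \citet{janvin}, and no hazard model remains. The bound $M$ is an input to the estimator, as it is when estimated weights are kept bounded by truncation \citep{ryalen2019}. Other envelopes allow unbounded weights. Part (iii) places no tail condition on the weights. It covers, for example, additive hazards with bounded coefficients and covariates and with $N_{t-}$ as a further regressor.

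\section{Necessary and sufficient conditions}\label{sec:sharp}

Investigators often assume that weights are bounded, or have a finite moment, without specifying the bound. We now determine what such assumptions can deliver.

Fix a continuous, concave, nondecreasing $\varphi$ with $\varphi(0)=0$ and $\varphi(1)=1$. Fix also a nonincreasing, summable sequence $g=(g_m)_{m\ge1}$ in $[0,1]$. For a given regime, let $\mathcal P(\varphi,g)$ be the class of laws that satisfy (\ref{eq:pos}), $\mu_1^Y<\infty$, and the following two conditions.

\medskip
\textbf{Tail of the weights}
\begin{align}
\text{For some $c=c(P)<\infty$, the function $c\varphi$ is an envelope in each used arm.}\label{eq:env}
\end{align}

\textbf{Tail of the count}
\begin{align}
P(N_1\ge m)\le g_m\quad\text{for all }m\ge1~.\label{eq:tail}
\end{align}

We consider two properties of a class of laws.
\begin{itemize}
\item[(E)] Some sequence of estimators converges in probability to $\mu_1^Y$ under each law in the class. The estimators may depend on $\varphi$ and $g$.
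\item[(U)] $\sup_t|\hat Y_t-\mu_t^Y|\to0$ almost surely under each law in the class.
\end{itemize}
Clearly, (U) implies (E). For the next three theorems, sufficiency of the stated condition for (U) is proved in Appendix~\ref{app:suff}, and its necessity for (E) in Appendix~\ref{app:nec}.

\subsection{Total and controlled direct effects}
Define
\[
\Psi(y)=\int_y^1\frac{dz}{\varphi(z)}~.
\]

\begin{theorem}\label{thm:total}
For a total or controlled direct effect, each of (E) and (U) holds for $\mathcal P(\varphi,g)$ if and only if
\begin{align}
g_m=0\text{ for some }m~,\qquad\text{or}\qquad \frac{\Psi(g_m)}{\log m}\longrightarrow\infty~.\label{eq:osgood}
\end{align}
\end{theorem}

For bounded weights, $\varphi(y)=y$, condition (\ref{eq:osgood}) says that $g_m$ decreases faster than every power of $m$. Thus, one moment of the count suffices when the bound on the weights is known, by Theorem~\ref{thm:main}(ii), whereas all moments are needed when it is unknown. The counterexamples are randomized trials with one baseline covariate, no deaths and no time-varying covariates.

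\subsection{Separable effects}

\begin{theorem}\label{thm:sep}
For a separable effect, each of (E) and (U) holds for $\mathcal P(\varphi,g)$ if and only if $g_m=0$ for some $m$.
\end{theorem}

Hence no rate of decay of a positive sequence $g$ is sufficient, even when the weights are bounded in both arms. Further information is required, such as that in Theorem~\ref{thm:main}(ii) or (iii).

\subsection{Correspondence with discrete time}
In the discrete time setting of \citet{janvin}, censoring precedes the other events within each interval. To represent $K\ge1$ such intervals, fix dyadic rationals $0=\tau_0<\tau_1<\dots<\tau_{2K}=1$. Let $\mathcal P_K(\varphi,g)$ consist of the laws in $\mathcal P(\varphi,g)$ under which eliminated events occur only in the windows $(\tau_{2k-2},\tau_{2k-1}]$, and all other events only in the windows $(\tau_{2k-1},\tau_{2k}]$, for $k=1,\dots,K$. Let $\varphi^{\circ K}$ be the $K$-fold composition of $\varphi$.

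\begin{theorem}\label{thm:discrete}
For a total or controlled direct effect, each of (E) and (U) holds for $\mathcal P_K(\varphi,g)$ if and only if $\sum_m\varphi^{\circ K}(g_m)<\infty$.
\end{theorem}

\section{Example: three tail conditions on the weights}\label{sec:example}

Table~\ref{tab} evaluates Theorems~\ref{thm:total} and~\ref{thm:discrete} for the envelopes of Sec.~\ref{sec:estimands}. In the second row, $\Psi(y)=\log\{1+\log(1/y)\}$ and $\varphi^{\circ K}(y)\sim y\log^K(1/y)$ as $y\downarrow0$. In the third row, $\Psi$ is bounded.

\begin{table}[h]
\centering
\caption{Conditions for consistent estimation of total and controlled direct effects, when $g_m>0$ for all $m$.}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
$\varphi(y)$ & \textbf{$K$ intervals} & \textbf{Continuous time}\\\hline
$y$ & $\sum_m g_m<\infty$ & $\log(1/g_m)/\log m\to\infty$\\\hline
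$y\{1+\log(1/y)\}$ & $\sum_m g_m\log^K(1/g_m)<\infty$ & $\log\log(1/g_m)/\log m\to\infty$\\\hline
$y^{1-1/p}$ & $\sum_m g_m^{(1-1/p)^K}<\infty$ & Never\\\hline
\end{tabular}
\end{table}

For instance, take $\varphi(y)=y^{1/2}$, which covers weights with finite variance, and $g_m=m^{-q}$. The tail conditions guarantee a finite estimand as soon as $q>2$. However, a consistent estimator for $K$ intervals exists if and only if $q>2^K$.

\section{Discussion}\label{sec:discussion}

We have shown that positivity suffices to estimate the counterfactual distribution of a recurrent event count, and we have determined the tail conditions under which its mean can be estimated. The difficulty with the mean has a simple source. A finite sample cannot distinguish a law from one in which fine details of the covariates have been pooled. Pooling distorts the risk set each time that individuals are lost, and these distortions multiply over follow-up.

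The results have limitations. They give no rates, and the bins shrink so slowly that $\hat Y$ is mainly a theoretical benchmark. We make no new claim about the additive hazard estimators themselves. The necessity results concern classes of laws, and their counterexamples have unbounded hazards. Indeed, Theorem~\ref{thm:main}(iii) shows that a bound on the hazards, unlike a bound on the weights, is sufficient even when its value is unknown.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We begin with two lemmas. Let $\eta=n^{-1/3}$.

\begin{lemma}\label{lem:sample}
There are $n^{o(1)}$ possible records, and they contain $n^{o(1)}$ nodes. Almost surely, for all large $n$, the $\ell^1$ distance between the empirical and true laws of the record is at most $\eta$.
\end{lemma}

\begin{proof}
A record has at most $r$ events, and each has $2^{O(r)}$ possible descriptions. Both counts are therefore $2^{O(r^2)}=n^{o(1)}$. By Hoeffding's inequality, the probability that the frequency of some record deviates by more than $n^{-2/5}$ is at most $n^{o(1)}\exp(-2n^{1/5})$. The Borel--Cantelli lemma gives the claim.
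\end{proof}

In this appendix and the next, we work on the event of Lemma~\ref{lem:sample} and take $n$ large. For a history $h$ with $l$ events, let $[h]$ be the set of histories with $l$ events that have the same cubes, types and time bins as $h$.

\begin{lemma}\label{lem:cells}
Let $\nu$ be a finite measure on histories with $l$ events, and let $f\in L^1(\nu)$. For $\nu$-almost every $h$, we have $\nu([h])\ge n^{-o(1)}$, and the $\nu$-average of $f$ over $[h]$ converges to $f(h)$.
\end{lemma}

\begin{proof}
There are at most $2^{Cr}$ sets $[h]$, for a constant $C=C(l,d)$. Those of mass below $2^{-(C+1)r}$ have total mass at most $2^{-r}$, so the first claim follows from the Borel--Cantelli lemma. The partitions are nested in $r$ and generate the Borel sets, so the second follows from martingale convergence.
\end{proof}

\subsection{The counterfactual law}
Let $P_l^a$ and $Q_l$ be the measures induced on $H_l$ by $P^a$ and $Q$, restricted to trajectories with at least $l$ events. By (\ref{eq:pos}), $w_l^a=dQ_l/dP_l^a$ exists for each used arm. If $h'=(h,t,x)$ and the type of $x$ is in $J_a$, the two laws use the same hazard for $x$. Hence, almost everywhere,
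\begin{align}
w_{l+1}^a(h')=w_l^a(h)\,\frac{S^Q(t\mid h)}{S^a(t\mid h)}~.\label{eq:recursion}
\end{align}

Consider a trajectory $\omega$ with $k$ events, at times $t_1,\dots,t_k$, and with histories $h_0,\dots,h_k$. Put $t_0=0$ and $t_{k+1}=1$. By (\ref{eq:pos}), $Q$-almost every $\omega$ has the following properties for each used arm:
\begin{itemize}
\item $0<w_l^a(h_l)<\infty$ for all $l\le k$, and (\ref{eq:recursion}) holds along $\omega$;
\item $S^a(t_{l+1}\mid h_l)>0$, and hence $S^Q(t_{l+1}\mid h_l)>0$, whenever $h_l$ is open;
\item Lemma~\ref{lem:cells} applies at each $h_l$, for $P_l^a$, $Q_l$ and the countably many functions used below.
\end{itemize}
Fix such an $\omega$. For large $n$, its events lie in different bins and $r\ge k+2$. With $\gamma(\omega)$ its binned version, we will show that
\begin{align}
\liminf_n\ \hat Q(\gamma(\omega))/Q(\gamma(\omega))\ge1~.\label{eq:liminf}
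\end{align}

\subsubsection{Between events}
Let $h=h_l$ be open, let $t=t_{l+1}$, and fix a used arm $a$. Define
\[
\tilde P(\cdot)=\frac{P_n(A=a,H_l\in[h],\ \cdot\ )}{P_l^a([h])}~,\qquad F^a(s\mid h)=\int_0^sS^a(z\mid h)\lambda^a(z,J_a\mid h)\,dz~.
\]
By the two lemmas, $\tilde P$ differs from $P(\cdot\mid A=a,H_l\in[h])$ by $o(1)$, uniformly over events determined by the record. The averages of $S^a(s\mid\cdot)$ and $F^a(s\mid\cdot)$ over $[h]$ converge at rational $s$. They are monotone in $s$ and their limits are continuous, so they converge uniformly. Thus, uniformly over grid points $s$,
\begin{equation}\label{eq:uniform}
\begin{aligned}
\tilde P(T_{l+1}>s)&=S^a(s\mid h)+o(1)~,\\
\tilde F(s):=\tilde P(T_{l+1}\le s,\ X_{l+1}\text{ has type in }J_a)&=F^a(s\mid h)+o(1)~.
\end{aligned}
\end{equation}
Furthermore,
\begin{align}
\tilde P(T_{l+1}\text{ and }T_{l+2}\text{ lie in the same bin})\to0~.\label{eq:double}
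\end{align}
Indeed, for each rational $\epsilon>0$, Lemma~\ref{lem:cells} bounds the upper limit by $P(T_{l+2}\le\min(1,T_{l+1}+\epsilon)\mid A=a,H_l=h)$, and this decreases to zero with $\epsilon$.

For a grid point $s\in[t_l,t)$, let $v_s$ be the node of $\omega$ at time $s$. The eligible individuals of arm $a$ at $v_s$ have $\tilde P$-mass between $\tilde P(T_{l+1}>s+\delta)$ and $\tilde P(T_{l+1}>s)$. This mass is therefore $S^a(s\mid h)+o(1)$, uniformly in $s$, and it is bounded away from zero.

Let $p_s^a$ be the probability that the draw from arm $a$ at $v_s$ contributes an event or causes a stop. This requires that the first event of the list has type in $J_a$, or that the list has at least two events, or that fewer than $n^{3/4}$ eligible individuals share it. By Lemma~\ref{lem:sample}, lists of the last kind have total $P_n$-mass at most $n^{-1/4+o(1)}$, and hence total $\tilde P$-mass $o(1)$. Together with (\ref{eq:double}), this gives
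\[
p_s^a\le\frac{\tilde F(s+\delta)-\tilde F(s)+\epsilon_s}{S^a(s\mid h)+o(1)}~,\qquad\text{where }\epsilon_s\ge0\text{ and }\sum_s\epsilon_s\to0~.
\]
By (\ref{eq:uniform}) and continuity of $1/S^a(\cdot\mid h)$ on $[0,t]$, we obtain $\max_sp_s^a\to0$ and
\[
\limsup_n\sum_sp_s^a\le\int_0^t\frac{dF^a(s\mid h)}{S^a(s\mid h)}=\int_0^t\lambda^a(s,J_a\mid h)\,ds~.
\]
Taking the product over the used arms,
\begin{align}
\liminf_n\prod_a\prod_s(1-p_s^a)\ge S^Q(t\mid h)~.\label{eq:wait}
\end{align}

\subsubsection{At events}
Suppose that $l<k$. Let $h'=h_{l+1}$, and let $a$ be the arm that supplies the type of its last event. Since $S^a(\cdot\mid h')$ is continuous and equals one at $t$, the argument for (\ref{eq:uniform}) gives
\[
P_n(A=a,\ H_{l+1}\in[h'],\ \text{no further event in the bin of }t)=(1+o(1))P^a_{l+1}([h'])~.
\]
This exceeds $n^{-1/4}$ for large $n$. In the bin of $t$, arm $a$ therefore supplies exactly the required event, without a stop, with probability at least
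\[
(1+o(1))\frac{P^a_{l+1}([h'])}{P_l^a([h])S^a(t\mid h)}~.
\]
Combining this with (\ref{eq:wait}), the probability that $\hat Q$ follows $\gamma(\omega)$ from event $l$ to event $l+1$ is at least
\[
(1+o(1))\frac{S^Q(t\mid h)}{S^a(t\mid h)}\,\frac{P^a_{l+1}([h'])}{P_l^a([h])}=(1+o(1))\frac{Q_{l+1}([h'])}{Q_l([h])}~.
\]
The equality follows from (\ref{eq:recursion}) and Lemma~\ref{lem:cells}, applied to $w_l^a$ and $w_{l+1}^a$.

\subsubsection{Conclusion of part (i)}
The initial cube has probability $(1+o(1))Q_0([h_0])$. The ratios above telescope, so $\hat Q$ follows $\gamma(\omega)$ through its last event with probability at least $(1+o(1))Q_k([h_k])$. If $h_k$ ends in death, no event can follow, and $Q(\gamma(\omega))=Q_k([h_k])$. If $h_k$ is open, we use (\ref{eq:wait}) with $t=1$, together with
\[
Q(\gamma(\omega))=\int_{[h_k]}S^Q(1\mid h)\,Q_k(dh)=(1+o(1))S^Q(1\mid h_k)Q_k([h_k])~.
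\]
In both cases, (\ref{eq:liminf}) follows. Since $Q$ and $\hat Q$ are probability laws, dominated convergence gives
\[
\sum_\gamma|\hat Q(\gamma)-Q(\gamma)|=2\int\Big(1-\frac{\hat Q(\gamma(\omega))}{Q(\gamma(\omega))}\Big)_+Q(d\omega)\to0~.
\]
The other limits in (i) follow uniformly over grid points. They extend to all $t$ because $Q(N_t\ge m)$ and $\mu_t^D$ are continuous in $t$.

By (i) and Fatou's lemma, the tail condition
\begin{align}
\lim_{M\to\infty}\limsup_n\sum_{m>M}\hat q_m(1)=0\label{eq:ui}
\end{align}
implies both $\mu_1^Y<\infty$ and $\sup_t|\hat Y_t-\mu_t^Y|\to0$. We use this repeatedly below.

\subsection{A known envelope}
Under the conditions of (ii), $Q(N_t\ge m)\le\varphi(P(N_t\ge m))$, so $\mu_1^Y<\infty$. By (i) and the Glivenko--Cantelli theorem, the $m$th term of $\hat Y_t^\varphi$ converges to $Q(N_t\ge m)$ uniformly in $t$. The terms with $m>M$ have sum at most
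\[
R_{n,M}=\sum_{m>M}\varphi(P_n(N_1\ge m))~.
\]
Empirical means are reverse martingales for the exchangeable filtration. By Jensen's inequality, $R_{n,M}$ is therefore a nonnegative reverse supermartingale in $n$, with $E[R_{n,M}]\le\sum_{m>M}\varphi(P(N_1\ge m))$. The maximal inequality gives
\[
P\Big(\sup_nR_{n,M}>\epsilon\Big)\le\frac1\epsilon\sum_{m>M}\varphi(P(N_1\ge m))~.
\]
The supremum decreases with $M$, so it tends to zero almost surely. This proves (ii).

\subsection{Hazards of linear growth}
Let $a$ be the arm that supplies type $Y$, and consider a node $v$ with $j$ recurrences. If fewer than $n^{3/4}$ individuals of this arm are eligible, the algorithm stops. Otherwise $j\le r$, and we bound the increment of $(1+N)^2$ over the next bin. Here, $N$ is stopped at the $r$th event.

A recurrence increases $(1+N)^2$ by at most $3(1+N)$. By Gronwall's inequality, the expected increment under $P$, given $A=a$ and past $v$, is at most $(1+j)^2(e^{3\kappa\delta}-1)$. The conditional probability of an eliminated event in the bin is at most $\kappa(1+r)\delta\le1/2$. Conditioning on eligibility therefore at most doubles the expected increment. By Lemma~\ref{lem:sample}, the empirical and true laws of the list among the eligible differ by at most $2\eta n^{1/4}$ in $\ell^1$. This changes the expected increment by at most $2(1+r)^2n^{-1/12}\le\delta$. Iterating over the bins,
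\[
E_{\hat Q}[(1+N_1)^2]\le\{1+2(e^{3\kappa\delta}-1)+\delta\}^{1/\delta}\to e^{6\kappa+1}~.
\]
This implies (\ref{eq:ui}) and proves (iii).

Finally, each of the three estimators is right-continuous, nondecreasing, zero at time zero, and adapted to the filtration of the sample. The integral of any process bounded by one with respect to the estimator is thus bounded by its value at time one. That value converges, and so is tight. This gives the P-UT property \citep[Sec.~VI.6a]{js}. \qed

\section{Proof of sufficiency}\label{app:suff}

Extend $\varphi$ by $\varphi(y)=1$ for $y>1$, and extend $\Psi$ accordingly. By concavity, $\varphi(y)/y$ is nonincreasing, and $\varphi(y)\ge y$ on $[0,1]$. Fix $P\in\mathcal P(\varphi,g)$.

By step (2) of the algorithm, $\hat q_m(1)>0$ requires that at least $n^{3/4}$ records have $m$ or more recurrences. Then $g_m\ge n^{-1/4}-\eta\ge\eta$. Thus, for large $n$ and all $m$,
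\begin{align}
\hat q_m(1)=0\quad\text{unless}\quad\eta\le g_m~.\label{eq:cutoff}
\end{align}
If $g_m=0$ for some $m$, this gives (\ref{eq:ui}) in every regime. In particular, sufficiency holds in Theorem~\ref{thm:sep}.

\subsection{An inequality for risk sets}
From now on, a single arm $a$ is used. Let $\tilde Q$ be the law generated when the algorithm stops only if nobody is eligible. Earlier stopping can only remove events, so $\hat q_m(1)\le\tilde Q(N_1\ge m)$.

Each individual \emph{visits} the node of depth zero that contains $L_0$. An individual visits a deeper node $v$ if $A=a$, the record has past $v$, and $v$ contains no eliminated event. An individual is \emph{complete} if $A=a$ and the record contains no eliminated event. Let $u(v)$ be the fraction of the sample that visits $v$, and write $u(\mathcal S)=\sum_{v\in\mathcal S}u(v)$. A set $\mathcal S$ of nodes is an \emph{antichain} if none of them extends another.

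\begin{lemma}\label{lem:risk}
Let $\mathcal S$ be any antichain of visited nodes, and let $e(\mathcal S)$ be the fraction of the sample that visits $\mathcal S$ and is complete. Then
\[
u(\mathcal S)\le\Phi(e(\mathcal S))~,\qquad\text{where }\Phi(y)=c\varphi(y+\eta)+\eta~.
\]
\end{lemma}

\begin{proof}
With a single used arm, $S^a\le S^Q$. By induction on $l$, $P_l^a\le Q_l$ on histories without eliminated events. Now consider a node with $l$ events at a time $s>0$. The probability of visiting it is an integral of $S^a(s\mid h)$ with respect to $P_l^a$ if $l<r$, and an integral of one if $l=r$. It is thus at most the $Q$-probability that the trajectory, cut after $r$ events and binned, passes through the node. At depth zero, the two probabilities are equal.

Let $B$ be the set of trajectories without eliminated events that pass through $\mathcal S$ in this sense. Summing over the antichain and using Lemma~\ref{lem:sample}, we get $u(\mathcal S)\le Q(B)+\eta$. Also, $Q(B)\le c\varphi(P^a(B))$ by (\ref{eq:env}), and $P^a(B)\le e(\mathcal S)+\eta$ by Lemma~\ref{lem:sample}.
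\end{proof}

\subsection{Continuous time}
A \emph{leaf} is a visited node with no visited child. Define $w=1$ at depth zero, and give each visited child of $v$ the weight
\[
w(v)\,u(v)\big/u(\text{children of }v)~.
\]
The weights do not decrease along a path, and $\tilde Q$ passes through $v$ with probability $w(v)u(v)$. In particular, $\sum wu=1$ over the leaves.

For $z\ge1$, let $\mathcal S_z$ consist of the visited nodes that are not leaves, have weight at most $z$, and whose children have weight above $z$. This is an antichain, and the leaves below it are exactly those with $w>z$. Every complete individual visits a leaf. Hence Lemma~\ref{lem:risk} gives
\begin{align}
\sum_{\text{leaves with }w>z}wu=\sum_{\mathcal S_z}wu\le z\,u(\mathcal S_z)\le z\,\Phi\big(u(\text{leaves with }w>z)\big)~.\label{eq:gehring}
\end{align}
Importantly, this inequality does not involve the number of bins.

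Let $U\le1$ be the total $u$-mass of the leaves. Let $w^*$ on $[0,U)$ be the decreasing rearrangement of the leaf weights with respect to $u$, and put $G(y)=\int_0^yw^*$. Then $G(U)=1$, and a set of leaves with $u$-mass $y$ has $\tilde Q$-probability at most $G(y)$. Apply (\ref{eq:gehring}) with $z=w^*(y)$. The leaves with $w>z$ have $u$-mass at most $y$, so for almost every $y\in(0,U)$,
\[
G(y)\le z\Phi(y)+zy\le(c+2)\,\varphi(y+\eta)\,G'(y)~.
\]
Here we used $y+\eta\le2\varphi(y+\eta)$.

Let $p_0=P(A=a,\text{ no eliminated event})$. Then $p_0>0$ by (\ref{eq:pos}), and $U+\eta\ge p_0$. Integrating $G'/G$ from $y$ to $U$ yields
\[
G(y)\le\exp\Big\{\frac{\Psi(U+\eta)-\Psi(y+\eta)}{c+2}\Big\}\le\exp\Big\{\frac{\Psi(p_0)-\Psi(y+\eta)}{c+2}\Big\}~.
\]
The leaves with at least $m$ recurrences have $u$-mass at most $g_m+\eta$. By (\ref{eq:cutoff}), we may assume $\eta\le g_m$. Since $\Psi(g_m)-\Psi(3g_m)\le2g_m/\varphi(g_m)\le2$, we conclude that, for large $n$ and all $m$ with $g_m>0$,
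\[
\hat q_m(1)\le\exp\Big\{\frac{\Psi(p_0)+2-\Psi(g_m)}{c+2}\Big\}~.
\]
If $\Psi(g_m)/\log m\to\infty$, the right-hand side is summable, and (\ref{eq:ui}) holds. This proves sufficiency in Theorem~\ref{thm:total}. \qed

\subsection{Discrete time}
Let $P\in\mathcal P_K(\varphi,g)$, and take $n$ so large that every $\tau_j$ is a grid point. Fix $m$, and let $f(v)$ be the $\tilde Q$-probability of $N_1\ge m$ given passage through $v$. For $k=1,\dots,K+1$, let $\mathcal V_k$ be the set of visited nodes at time $\tau_{2k-2}$, and put $y_k=\sum_{\mathcal V_k}uf$. Then $y_1=\tilde Q(N_1\ge m)$ and $y_{K+1}\le g_m+\eta$.

For $k\le K$ and $v\in\mathcal V_k$, let $v^\circ$ extend $v$ by empty lists up to time $\tau_{2k-1}$. Every complete individual who visits $v$ also visits $v^\circ$. If $u(v^\circ)>0$, then $f(v)=f(v^\circ)$. Nobody is lost in the following window, and hence $\sum_{v\in\mathcal V_k}u(v^\circ)f(v)=y_{k+1}$. By Lemma~\ref{lem:risk} and Jensen's inequality,
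\[
y_k=\int_0^1u(\{v\in\mathcal V_k:f(v)>z\})\,dz\le\int_0^1\Phi\Big(\sum_{v\in\mathcal V_k:f(v)>z}u(v^\circ)\Big)dz\le\Phi(y_{k+1})~.
\]
By (\ref{eq:cutoff}), we may assume $\eta\le g_m$. For $y\in[g_m,1]$ and $C\ge1$, we then have $\Phi(Cy)\le\{c(C+1)+1\}\varphi(y)$. Starting from $y_{K+1}\le2g_m$ and iterating gives $\hat q_m(1)\le C'\varphi^{\circ K}(g_m)$, where $C'$ depends only on $c$ and $K$. This yields (\ref{eq:ui}), and proves sufficiency in Theorem~\ref{thm:discrete}. \qed

\section{Proof of necessity}\label{app:nec}

\subsection{Pooled and resolved laws}
Let the first coordinate of $L_0$ be uniform on $[0,1)$, and identify $L_0$ with it. All other covariate values are zero, and $A$ is an independent fair coin. A \emph{block} is a subinterval of $[0,1)$ with finitely many \emph{groups}. Each group has a mass, and a law for the events in each arm. The masses sum to the length of the interval. For individuals with $L_0$ in the block, we consider three possibilities.
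\begin{itemize}
\item The block is \emph{inactive}: there are no events.
\item The block is \emph{pooled}: the group is drawn independently of $(L_0,A)$, with probabilities proportional to the masses, and is not recorded.
\item The block is \emph{resolved}: the group is a measurable function of $L_0$, whose level sets have the given masses.
\end{itemize}
There are no events outside the blocks. In every case, $Q$ is computed from the hazards of the observed law. The \emph{contribution} of a block is $E_Q[N_1;L_0\in\text{block}]$. It does not depend on the other blocks, and it is the same for all ways of resolving the block.

\begin{lemma}\label{lem:hide}
Consider a sequence of disjoint blocks. Suppose that their resolved contributions are summable, and that their pooled contributions are finite but not summable. Suppose also that a class contains every law in which finitely many blocks are pooled and each other block is resolved or inactive. Then (E) fails for this class.
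\end{lemma}

\begin{proof}
Divide the blocks into finite \emph{units}, each with total pooled contribution at least one. The lengths of the units tend to zero. Write $\mu(P)$ for $\mu_1^Y$ under $P$, and suppose that $\hat\mu_n$ is consistent on the class. Let $P_{(0)}$ be the law with all blocks inactive, and let $n_0=1$.

Given $P_{(b-1)}$ and $n_{b-1}$, choose a new unit of length at most $2^{-b}/(8n_{b-1})$. Pooling this unit gives a law $P'$ in the class with $\mu(P')\ge\mu(P_{(b-1)})+1$. Hence there is $n_b>n_{b-1}$ such that
\[
\mathcal E_b=\{\hat\mu_{n_b}>\mu(P_{(b-1)})+1/2\}
\]
has probability at least $3/4$ under $P'$.

Next, resolve the unit at random. Cut each of its blocks into $R$ equal pieces. View each piece as a circle, assign arcs to the groups in proportion to their masses, and rotate the circles by independent uniform angles. Conditionally on the covariates and treatments, if no two individuals fall in the same piece, their groups are independent and have the pooled probabilities. The law of a sample of size $n_b$, averaged over the rotations, is therefore within $n_b^2/R$ of its law under $P'$ in total variation. Take $R\ge4n_b^2$. Then some choice of rotations gives a law $P_{(b)}$ under which $\mathcal E_b$ has probability at least $1/2$.

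Let $P_{(\infty)}$ be the law in which all chosen units are resolved in this way. It belongs to the class, and $\mu(P_{(b)})\to\mu(P_{(\infty)})<\infty$. It differs from $P_{(b)}$ only on a set of covariate values of length at most $1/(8n_b)$. Thus every $\mathcal E_b$ has probability at least $3/8$ under $P_{(\infty)}$, which contradicts consistency.
\end{proof}

\subsection{Total and controlled direct effects}
We use blocks of the following form, with the same law in both arms. Take $2\ell+1$ consecutive time windows, positive masses $s_1,\dots,s_{\ell+1}$, numbers $M_1,\dots,M_\ell\ge1$, and an integer $m\ge2$. Within the stated windows, all event times are independent and uniform.
\begin{itemize}
\item A member of group $k\le\ell$ is lost to follow-up in window $2k-1$ with probability $1-1/M_k$. Otherwise, the member has one recurrence in window $2k$ and no other event.
\item A member of the last group has $m$ recurrences in the last window and no other event.
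\end{itemize}
There are no deaths, so the two regimes have the same $Q$. Let $P^\circ=2P^a$ be the law of the observed trajectory.

If the block is resolved, $dQ/dP^\circ$ equals $M_k$ on uncensored members of group $k$, and equals one on the last group. The contribution is at most the length of the block plus $ms_{\ell+1}$.

If the block is pooled, an individual at risk is lost in window $2k-1$ with probability at most $1-1/M_k$. Hence $dQ/dP^\circ\le\prod_kM_k$. Put $\sigma_k=\sum_{j>k}s_j$. At the start of window $2k$, the individuals without events have mass $\sigma_k+s_k/M_k$, of which $s_k/M_k$ have a recurrence in that window. The pooled contribution is therefore finite and at least
\begin{align}
m\,\sigma_0\prod_{k=1}^\ell\frac{\sigma_k}{\sigma_k+s_k/M_k}~.\label{eq:pooled}
\end{align}

All laws in Lemma~\ref{lem:hide} thus satisfy (\ref{eq:pos}). Since $\varphi(y)\ge y$, finitely many pooled blocks only change the constant in (\ref{eq:env}), so it suffices to check (\ref{eq:env}) on resolved and inactive blocks. For this we may replace $P^a$ by $P^\circ$, because $\varphi(2y)\le2\varphi(y)$. Finally, (\ref{eq:tail}) holds if the blocks have total length at most $g_1$ and, for each $m'\ge2$, the last groups with $m\ge m'$ have total mass at most $g_{m'}$.

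\subsubsection{Continuous time}
Suppose that (\ref{eq:osgood}) fails. Then all $g_m$ are positive, and for some $\alpha\ge1$ we have $\Psi(g_m)\le\alpha\log m$ for infinitely many $m$. Also $mg_m\to0$, since $g$ is monotone and summable.

Choose an integer $k_0$ with $2^{1-k_0}\le g_1$. Recursively, choose increasing $m_b\ge2$ from this infinite set, and define $k_b$ by $g_{m_b}/4<2^{-k_b}\le g_{m_b}/2$. Take $m_b$ so large that
\[
k_b>k_{b-1}~,\qquad m_bg_{m_b}\le2^{-b}~,\qquad m_b^{1/2}\ge2^{k_{b-1}+1}~.
\]
Block $b$ has length $2^{-k_{b-1}}$. Its groups that can be censored are indexed, in order, by $k=k_{b-1}+1,\dots,k_b$, and have
\[
s_k=2^{-k}~,\qquad M_k=4\alpha\,2^k\varphi(2^{-k})~.
\]
Its last group has mass $2^{-k_b}$ and $m_b$ recurrences. The total length is at most $g_1$, and $\sum_{j\ge b}2^{-k_j}\le g_{m_b}$, so (\ref{eq:tail}) holds. The resolved contributions are summable.

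To check (\ref{eq:env}), let $y=P^\circ(B)>0$. Each index $k$ occurs in only one block, so the groups with index satisfying $2^{-k}\le y$ have total $Q$-mass at most $2y$. Everywhere else, $dQ/dP^\circ\le4\alpha\varphi(y)/y$. Hence $Q(B)\le(4\alpha+2)\varphi(y)$.

It remains to bound the pooled contribution. The mass that follows group $k$ in its block is $2^{-k}$, so the corresponding factor in (\ref{eq:pooled}) is $(1+1/M_k)^{-1}\ge e^{-1/M_k}$. By concavity,
\[
\frac1{M_k}\le\frac1{2\alpha}\int_{2^{-k}}^{2^{1-k}}\frac{dz}{\varphi(z)}~,\qquad \Psi(2^{-k_b})\le\Psi(g_{m_b})+\log4\le\alpha\log m_b+\log4~.
\]
The pooled contribution of block $b$ is therefore at least
\[
m_b\,2^{-k_{b-1}}\exp\Big\{-\frac{\Psi(2^{-k_b})}{2\alpha}\Big\}\ge m_b^{1/2}\,2^{-k_{b-1}-1}\ge1~.
\]
Lemma~\ref{lem:hide} completes the proof of Theorem~\ref{thm:total}. \qed

\subsubsection{Discrete time}
Suppose that $\sum_m\varphi^{\circ K}(g_m)=\infty$. Take $\ell=K$, and use the windows that define $\mathcal P_K(\varphi,g)$, with the last one split in two. For $j=0,\dots,K$, let $d_m^j$ be the length of the interval
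\[
B_m^j=\big(\varphi^{\circ j}(g_{m+1}),\ \varphi^{\circ j}(g_m)\big]~.
\]
The function $\varphi$ is absolutely continuous, and $\varphi'\ge1$ near zero. We can therefore choose $m_0\ge2$ such that $d_m^0\le\dots\le d_m^K$ for all $m\ge m_0$, and $\sum_{j=0}^K\varphi^{\circ j}(g_{m_0})\le g_1$.

For each $m\ge m_0$ with $d_m^0>0$, form a block whose last group has $m$ recurrences, with
\[
s_k=d_m^{K+1-k}\quad(k\le K+1)~,\qquad M_k=s_k/s_{k+1}\quad(k\le K)~.
\]
The lengths and the masses of the last groups telescope, so (\ref{eq:tail}) holds. The resolved contributions are summable because $\sum_mmd_m^0\le\sum_mg_m$.

To check (\ref{eq:env}), fix $k\le K$. The uncensored members of group $k$ in block $m$ have $P^\circ$-mass equal to the length of $B_m^{K-k}$. Their weight $M_k$ is the average of $\varphi'$ over this interval. The intervals are disjoint as $m$ varies, and $\varphi'$ is nonincreasing. If $P^\circ(B)=y$, these groups therefore contribute at most $\int_0^y\varphi'=\varphi(y)$ to $Q(B)$. Summing over $k$, and adding the trajectories of weight one, gives $Q(B)\le(K+1)\varphi(y)$.

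Finally, $s_k/M_k=s_{k+1}\le\sigma_k$, so each factor in (\ref{eq:pooled}) is at least $1/2$. The sum of the pooled contributions is at least
\[
2^{-K}\sum_{m\ge m_0}md_m^K\ge2^{-K}\sum_{m\ge m_0}\varphi^{\circ K}(g_m)=\infty~.
\]
Lemma~\ref{lem:hide} completes the proof of Theorem~\ref{thm:discrete}. \qed

\subsection{Separable effects}
Suppose that all $g_m$ are positive. Let block $b$ have length $\epsilon_b=2^{-b}g_1$, and choose an integer $m_b\ge6/\epsilon_b$. Take four consecutive windows, again with independent uniform event times, and define three courses of events.
\begin{enumerate}[(I)]
\item No event occurs.
\item There is a recurrence in window 1, followed by death in window 2.
\item There is a recurrence in window 1. With probability $1-g_{m_b+1}$, the individual is lost in window 3. Otherwise, there are $m_b$ recurrences in window 4.
\end{enumerate}
The block has two groups of equal mass. The first follows (I) in arm $a_Y$, and follows (I) or (III) with equal probability in arm $a_D$. The second follows (II) in arm $a_D$, and follows (II) or (III) with equal probability in arm $a_Y$.

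Recall that $Q$ takes recurrences from arm $a_Y$ and deaths from arm $a_D$. If the block is resolved, the first group follows (I) under $Q$, and the second follows (II). Thus $dQ/dP^a\le4$ in both arms, and the contribution is $\epsilon_b/2$.

If the block is pooled, $Q$ gives probability $1/2$ to a recurrence in window 1. In arm $a_D$, one third of those with such a recurrence survive window 2. Under $Q$, these survivors have $m_b$ further recurrences. Hence $Q$ mixes (I), (II) and the uncensored version of (III) with probabilities $1/2$, $1/3$ and $1/6$. Each of these has positive probability in both arms, so both densities $dQ/dP^a$ are bounded on the block. The contribution is finite and at least $\epsilon_bm_b/6\ge1$.

It follows that the laws in Lemma~\ref{lem:hide} satisfy (\ref{eq:pos}) and (\ref{eq:env}), and have $\mu_1^Y<\infty$. They also satisfy (\ref{eq:tail}), because $\sum_b\epsilon_b=g_1$ and, for $m\ge2$,
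\[
P(N_1\ge m)\le\sum_{b:\,m_b+1\ge m}\epsilon_b\,g_{m_b+1}\le g_m~.
\]
Lemma~\ref{lem:hide} completes the proof of Theorem~\ref{thm:sep}. \qed

\end{document}
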